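# Coordination problems on sparse networks: mountain passes and the number of Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavity and replica calculations predict that threshold coordination games on random graphs have exponentially many pure Nash equilibria, arranged in bands of densities. We establish such bands by a mountain-pass argument. The basic result concerns pairwise potential games with bounded interactions and with payoff improvements bounded away from zero, on locally sparse networks such as random graphs of fixed mean degree. If such a game has two equilibria at linear distance, each responding at most linearly to small perturbations, then it has exponentially many equilibria of this kind. On random $K$-regular graphs with a uniform threshold $\mu\in(0,1]$ we obtain a band for $1/K<\mu\le 1-1/K$, while otherwise there are only two equilibria. On random regular and Erdős–Rényi graphs of large fixed degree, every unstable crossing of the mean-field equation carries a band of stable equilibria. For Erdős–Rényi graphs with $N$ nodes and mean degree $z$ between a large constant and $N/\log^4N$, and i.i.d. thresholds with bounded density and finite variance, the number of equilibria near such a crossing is $\exp(\Theta(N/z))$.

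## I. Introduction

In threshold models of coordination, an agent adopts an action when enough of her neighbours have adopted it. The cascades of these models, which lead to the minimal and maximal Nash equilibria, are well understood on random graphs [2–4]. Much less is known about the equilibria in between. Using the cavity method, Dall'Asta [1] predicted that they are exponentially many, that their densities fill continuous bands, and that they trap myopic dynamics. A heuristic count of pairs of agents [1, 5] suggests that their entropy is of order $1/z$ at large mean degree $z$. The same questions arise for the metastable states of the random field Ising model [6]. There, a replica calculation by Rosinberg, Tarjus and Pérez-Reche [8] predicts an entropy of order $1/z$ even along the *unstable* branch of the mean-field equation, where the complete graph has a bounded mean number of such states [7].

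Exponential multiplicity is elementary when a known equilibrium contains many finite clusters that can be switched independently. This observation gives nothing for uniform thresholds on a random regular graph. Nor does it apply near an unstable mean-field solution, where the first difficulty is to find a single exact equilibrium.

The closest rigorous results come from the theory of graph partitions. Theorems of Diwan [10] and of Ma and Yang [11], which follow work of Stiebitz [9], give *one* equilibrium besides the two consensus states. They apply when the graph has no 4-cycles and no agent can be moved from consensus by a single neighbour. For majority thresholds, equilibria are internal partitions, for which see [12, 13]. In that case approximate internal bisections are known on sparse graphs [14, 15], and exact ones on $G(N,1/2)$ [16]. Their entropy on random regular graphs was computed non-rigorously in [17]. Pęski [18] studies which average behaviours can occur in equilibrium under random utility, as the network varies. We know of no earlier proof of bands of exact equilibria for general thresholds, or on the unstable branch.

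We prove four results.

1. On locally sparse networks, a pairwise potential game with bounded interactions and improvements bounded below has exponentially many stable equilibria as soon as it has two at linear distance (Theorem 1).
2. On such networks, a coordination game has a band of stable equilibria if almost no agent can be moved from consensus by a single neighbour (Theorem 2). This statement is false if local sparsity is replaced by large girth.
3. On random regular and Erdős–Rényi graphs of large fixed degree, every unstable mean-field crossing carries a band of stable equilibria (Theorem 3).
4. On Erdős–Rényi graphs with $z_0\le z\le N/\log^4N$, and for i.i.d. thresholds with bounded density and finite variance, such a crossing carries $\exp(\Theta(N/z))$ equilibria (Theorem 4).

The method is a discrete analogue of the mountain-pass theorem of Ambrosetti and Rabinowitz [19], combined with Ekeland's variational principle [20]. In a continuous landscape a mountain pass is unstable. Here the potential changes slowly around the pass, whereas every best response gains a fixed amount. This stops cascades, and it also prevents local modifications from being undone. Maximising a potential between two basins is also the idea behind [9, 10].

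The paper is organised as follows. Section II defines the model, and Section III develops the mountain-pass argument. Section IV applies it to the equilibrium landscape of sparse networks. Section V treats large connectivity, and Section VI concludes. The appendices contain two technical estimates and the counterexample of large girth.

## II. The coordination model and its potential

Let $\mathcal G$ be a graph on $N$ agents. We write $k_i$ for the degree of $i$, $k_i(S)$ for the number of her neighbours in $S$, and $E(S)$ for the number of edges inside $S$.

In the *coordination game* of [1], agent $i$ chooses $x_i\in\{0,1\}$. Her best response is 1 exactly when at least $t_i=\lceil\theta_ik_i\rceil$ neighbours play 1. An equilibrium is a profile in which everyone plays this best response. Put

$$V(x)=\sum_{(i,j)}x_ix_j-\sum_i\left(t_i-\tfrac12\right)x_i,\qquad h_i(x)=\sum_{j\in\partial i}x_j-t_i+\tfrac12 .$$

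Switching $x_i$ from 0 to 1 changes $V$ by the half-integer $h_i(x)$. Thus every switch to a best response raises $V$ by at least $1/2$. The *size* of $x$ is $|x|=\sum_ix_i$, and its density is $\rho(x)=|x|/N$.

More generally, a *network potential game* has finite action sets and a potential

$$V(x)=\sum_iV_i(x_i)+\sum_{(i,j)}V_{ij}(x_i,x_j),\qquad |V_{ij}|\le B,\quad |V_i|\le B_1(1+k_i),$$

with $B\ge1$ and $B_1$ independent of $N$. A *revision* is a change of one action that raises $V$. We require that every revision raise $V$ by at least $1/2$, as happens for integer-valued potentials. An equilibrium is a profile that admits no revision. The coordination game is of this form with $B=1$ once thresholds are clipped to $[-1,2]$, which changes no best response. We clip them in Section IV.

Let $d(x,y)$ be the Hamming distance, and let $\|x-y\|=\sum_{i:x_i\ne y_i}(1+k_i)$. Then

$$|V(x)-V(y)|\le B_2\|x-y\|,\qquad B_2=2(B+B_1).$$

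For $0<c\le1$, an equilibrium $y$ is **$c$-stable** if every sequence of revisions from any $x$ with $\|x-y\|\le cN$ has at most $\|x-y\|/c$ steps. Even an adversarial perturbation then causes only a proportional response.

A sequence of coordination games has a **band** in $(\rho_1,\rho_2)$ if there is $c>0$ with the following property. For all large $N$ there is an interval $I\subset(\rho_1,\rho_2)$ of length $c$ such that, for every $\rho\in I$, at least $e^{cN}$ equilibria are $c$-stable and have density within $1/(cN)$ of $\rho$.

A sequence of graphs is **locally sparse** if it satisfies two conditions.

* **(U)** The numbers $u_D=\limsup_N N^{-1}\sum_{i:k_i>D}(1+k_i)$ tend to 0 as $D\to\infty$.
* **(S)** For every $\eta>0$ there is $\delta\in(0,1/2]$ such that $E(S)\le(1+\eta)|S|+o(N)$, uniformly over $|S|\le\delta N$.

By (U), the maximum degree is $o(N)$, and sets of small density have small total degree. Iterating the latter fact shows that, for any fixed radius, all but an arbitrarily small fraction of the balls contain only bounded degrees.

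Random regular graphs and Erdős–Rényi graphs of fixed mean degree are locally sparse with high probability (w.h.p.). For them (S) holds without the error term. This is the standard first-moment bound: the expected number of violating sets of size $s\le\delta N$ is at most $(C(s/N)^\eta)^s$ (see also [14, Lemma 3.2]). Our deterministic results transfer to random graphs by applying them to an arbitrary sequence of typical instances.

## III. Mountain passes of the potential

In this section the graphs have $O(n)$ vertices, where $n\to\infty$. We set

$$\epsilon=1/100,\qquad \eta=\epsilon/(8B).$$

We assume (U), and (S) for this one value of $\eta$, both with $n$ in place of $N$. Section IV uses $n=N$, and Section V uses $n=N/z$.

### A. Local moves

A *move* at $x$ changes the action of every member of a set $T$ in a specified way. Its *gain* is the resulting change of $V$. Given a degree cutoff $D$, put $L=D\lceil2/\eta\rceil$. A move is *local* if $T$ is connected, has at most $L$ members, and contains only agents of degree at most $D$.

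**Lemma 1.** *Let $d(x,x')\le\delta n$. There are disjoint local moves at $x$ whose total size $s$ satisfies*

$$d(x,x')-u_Dn-o(n)\le s\le d(x,x'),$$

*and which have the following property. However they are grouped into classes, each class being performed as one move at $x$, the gains of the classes add up to at least*

$$V(x')-V(x)-\epsilon s-B_2u_Dn-o(n).$$

*Proof.* Let $T$ be the set of agents of degree at most $D$ on which $x$ and $x'$ differ, and let $s=|T|$. Ignoring the other differences changes $V(x')$ by at most $B_2u_Dn+o(n)$.

Keep each component of $T$ with at most $L$ vertices as one part. Let $T'$ be the union of the other components, and choose a rooted spanning tree in each of them. By (S), at most $(\eta+1/L)|T'|+o(n)$ edges of $T'$ lie outside these trees. Repeatedly detach a minimal rooted subtree with at least $\lceil2/\eta\rceil$ vertices. Such a subtree has at most $L$ vertices, and at most $\eta|T'|/2$ tree edges are cut.

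We obtain connected parts of size at most $L$, with at most $2\eta s+o(n)$ edges between different parts. Give each part the actions of $x'$. Gains are additive over classes, up to an error of at most $4B$ for each edge between two classes. Since $8B\eta=\epsilon$, the claim follows. ∎

### B. Equilibria at a pass

A *path* is a sequence of profiles in which consecutive profiles differ in at most one action. Its *level* is the minimum of $V$ along it. A path $P=P_n$ of level $\ell$ is a *pass* if the following holds for every sufficiently small fixed $\alpha>0$ and all large $n$: no path with endpoints within distance $300\alpha n$ of those of $P$ has level at least $\ell+\alpha n$.

**Lemma 2.** *Let $P$ be a pass of level $\ell$. There is an equilibrium $y$ at distance $o(n)$ from $P$ such that $V(y)=\ell+o(n)$ and*

$$V(y')-V(y)\le\min\left\{\tfrac14d(y,y'),\ 2\epsilon\, d(y,y')+o(n)\right\}\quad\text{whenever } d(y,y')\le\delta n/2.\tag{1}$$

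*Proof.* Fix $D$ and a small $\alpha$. Call a local move *profitable* if its gain exceeds $\epsilon|T|$. We try to raise the whole path by using such moves.

Travel along $P$ carrying a family $\mathcal M$, initially empty, of profitable moves at the current profile $x$. Their supports are kept disjoint and mutually non-adjacent, so their gains add. Let $x^{\mathcal M}$ be the profile with all these moves performed. At each $x$, add moves for as long as $V(x^{\mathcal M})<\ell+2\alpha n$. Since $V(x)\ge\ell$, the total size of the family never exceeds $200\alpha n+L$.

Suppose that the next step of $P$ changes agent $i$. Undo the at most $1+k_i$ moves that contain $i$ or one of her neighbours, and then change $i$. The remaining moves keep their gains. Perform all these operations one agent at a time. Once the target $\ell+2\alpha n$ has first been reached, the potential never falls below it by more than $O_D(1+\max_ik_i)=o(n)$.

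If the target could be reached at every profile of $P$, we would obtain a path of level $\ell+2\alpha n-o(n)$, with endpoints within $200\alpha n+L$ of those of $P$. This is impossible for a pass. Hence the procedure gets stuck at some $x\in P$. There $V(x)<\ell+2\alpha n$, and every profitable move meets the supports in $\mathcal M$ or their neighbours.

Among disjoint local moves at $x$, therefore, at most $(1+D)(200\alpha n+L)$ are profitable, and each gains $O_D(1)$. Lemma 1, with one move in each class, gives

$$V(x')-V(x)\le2\epsilon\, d(x,x')+\big(B_2u_D+O_D(\alpha)\big)n+o(n)\qquad\text{for } d(x,x')\le\delta n .$$

Take $D$ large and then $\alpha$ small. A diagonal choice gives $x\in P$ with $V(x)=\ell+o(n)$ for which the error terms above are $o(n)$.

Let $y$ maximise $V(\cdot)-d(\cdot,x)/4$ over the ball of radius $\delta n$ around $x$. Then $(1/4-2\epsilon)d(x,y)\le o(n)$, so $d(x,y)=o(n)$ and $V(x)\le V(y)\le V(x)+o(n)$. Both bounds in (1) follow from the triangle inequality. The first bound excludes a gain of $1/2$ by a single agent, so $y$ is an equilibrium. ∎

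When $n=N$, the first bound in (1) also implies stability. Start from $x$ with $\|x-y\|=s$. After $u$ revisions, as long as $s+u\le\delta N/2$, we have

$$-B_2s+u/2\le(s+u)/4 .$$

Hence $u\le(4B_2+1)s$, and $y$ is $c$-stable for some $c=c(\delta,B_2)$.

### C. From one equilibrium to exponentially many

For the rest of this section $n=N$.

**Lemma 3.** *Fix $c,\kappa,\beta>0$. Let $y$ be $c$-stable, and suppose that some $x'$ satisfies*

$$\kappa N\le d(x',y)\le\delta N,\qquad V(x')\ge V(y)-d(x',y)/4.\tag{2}$$

*Then there is $c'>0$ such that, for large $N$, at least $e^{c'N}$ equilibria within distance $\beta N$ of $y$ are $c'$-stable. In a coordination game they can be chosen to form a band.*

*Proof. Step 1: soft moves.* Call a move at $y$ *soft* if its gain exceeds $-|T|/2$. Apply Lemma 1 to $y$ and $x'$, and suppose that $q$ of the resulting moves are soft. Then

$$-s/2+O_D(q)\ge-d(x',y)/4-\epsilon s-B_2u_DN-o(N).$$

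For a large fixed $D$, this gives $q=\Omega(N)$.

In a coordination game, the gain of a move is at most the sum of the gains of its upward and downward parts. So a connected component of one of these parts is soft. In that case we may assume that all our soft moves go in one direction, say upward.

*Step 2: independent modifications.* Perform one soft move $T$ and let the agents revise until they reach an equilibrium $y_T$. A return to $y$ would need at least $|T|$ revisions and would gain at least $|T|/2$. Hence $y_T\ne y$.

By stability there are at most $L(1+D)/c$ revisions. An agent can revise only if she or a neighbour differs from $y$. So the set $M_T$ on which $y_T$ differs from $y$ has at most $L'=\lceil L+L(1+D)/c\rceil$ members, and lies within distance $L'$ of a chosen vertex $v_T\in T$.

By (U), we may keep $\Omega(N)$ moves for which $\|y_T-y\|\le W$, with $W$ constant. Put $R=L'+1+\lceil2W/c\rceil$. By (U) again, we may keep $\Omega(N)$ moves whose vertices $v_T$ are at mutual distance greater than $2R$. We keep at most $\beta N/L'$ of them.

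For a subfamily $J$, let $y_J$ be $y$ with the modifications in $J$ performed. Each closed neighbourhood meets at most one set $M_T$. Hence the profiles $y_J$ are distinct equilibria.

*Step 3: stability.* Consider $u$ revisions from a profile $x$ with $\|x-y_J\|=s$. Let $Z$ be the set of agents who differ from $y_J$ at some time. It has at most $s+u$ members and at most $s$ components.

Suppose that a component comes within distance 1 of two or more sets $M_T$. It then contains at least $2W/c$ vertices in each of the corresponding disjoint balls of radius $R$. So at most $s+c(s+u)/(2W)$ of the sets $M_T$ are within distance 1 of $Z$.

Reset all the other modifications to $y$. The same $u$ revisions remain valid, and they now start from a profile $\tilde x$ with

$$\|\tilde x-y\|\le(W+2)s+cu/2 .$$

If $u=\lfloor2(W+2)s/c\rfloor+1$, the right side is less than $cu$. It is also at most $cN$ when $s\le c'N$ and $c'$ is small. This contradicts the stability of $y$. So $u\le2(W+2)s/c$, and every $y_J$ is $c'$-stable.

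*Step 4: the band.* In a coordination game, revisions that start above $y$ stay above $y$. Each modification therefore increases the size by an integer in $[1,L']$. Keep $q'=\Omega(N)$ modifications with the same increment $b$. There are $\binom{q'}j$ profiles $y_J$ of size $|y|+bj$, and the range $q'/4\le j\le3q'/4$ gives a band. ∎

**Proposition 4.** *Let $\ell^*$ be the highest level of a path from $a$ to $b$, and suppose that $V(a),V(b)\ge\ell^*+\kappa N$ for a fixed $\kappa>0$. Let $P$ be a path from $a$ to $b$ of level $\ell^*-o(N)$. Then the conclusion of Lemma 3 holds for an equilibrium $y$ at distance $o(N)$ from $P$.*

*Proof.* By (U), there is $\kappa'\in(0,\delta)$ such that changing at most $\kappa'N$ actions changes $V$ by at most $\kappa N/2$. A path with endpoints close to $a$ and $b$ can thus be joined to them without going below $\ell^*+\kappa N/2$. It follows that $P$ is a pass.

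The equilibrium $y$ of Lemma 2 is stable and has $V(y)=\ell^*+o(N)$. In particular $d(y,a)>\kappa'N$. So $P$ contains a profile $x'$ at distance $\lfloor\kappa'N\rfloor$ from $y$. Since $V(x')\ge V(y)-o(N)$, Lemma 3 applies. ∎

## IV. The equilibrium landscape

### A. Results for locally sparse networks

We say that an equilibrium *admits no global cascade* if for every $\beta>0$ there is $\alpha>0$ such that, for large $N$, no sequence of more than $\beta N$ revisions starts within distance $\alpha N$ of it.

**Theorem 1.** *Consider network potential games on a locally sparse sequence of graphs. Fix $c>0$, and let $a,b$ be equilibria with $d(a,b)\ge cN$.*

*(i) If $a$ and $b$ are $c$-stable, then for some $c'>0$ and all large $N$ at least $e^{c'N}$ equilibria are $c'$-stable. In a coordination game there is a band.*

*(ii) In a coordination game, if $a$ and $b$ admit no global cascade, then there are $e^{\Omega(N)}$ equilibria.*

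A global maximiser of $V$ satisfies (1) and is therefore stable. Part (i) thus says that one stable equilibrium far from the potential maximiser forces exponentially many.

*Proof.* Put $\kappa=\min(c,\delta)/2$. Suppose first that (2) has no solution for $y=a$ or for $y=b$. Every path from $a$ to $b$ crosses the spheres of radius $\lceil\kappa N\rceil$ around both. Its level is therefore at most $\min(V(a),V(b))-\kappa N/4$, and Proposition 4 applies.

Suppose instead that (2) has a solution, say for $y=a$. Part (i) then follows from Lemma 3.

For (ii), Step 1 of that lemma does not use stability. It gives $q=\Omega(N)$ disjoint soft moves at $a$, which by symmetry we take to be upward. Perform one of them and then only downward revisions. These stay above $a$ and cannot reach $a$. They stop at a profile that adds a nonempty set $S_j$ to $a$ and in which nobody wishes to switch down.

Now add any $p=\lfloor\alpha N\rfloor$ of the disjoint sets $S_j$ to $a$. All subsequent revisions are upward. If $\alpha$ is small, the resulting equilibrium contains at most $q/2$ of the sets $S_j$. The number of distinct equilibria obtained is at least $\binom qp/\binom{\lfloor q/2\rfloor}p\ge2^p$. ∎

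**Theorem 2.** *On a locally sparse sequence of graphs, a coordination game with $2\le t_i\le k_i-1$ for all but $o(N)$ agents has a band.*

*Proof.* Let $|S|=\lfloor\delta N\rfloor$. Switching $S$ up from $\vec0$ has gain $E(S)-\sum_S(t_i-\frac12)$. Switching it down from $\vec1$ has gain $E(S)-\sum_S(k_i-t_i+\frac12)$. Both gains are at most $(\eta-\frac12)|S|+o(N)$. Apply Proposition 4 to $\vec0$ and $\vec1$. ∎

The thresholds may be chosen after the graph has been seen. Appendix C shows that Theorem 2 fails on some bounded-degree graphs whose girth tends to infinity. A locally tree-like structure is therefore not enough.

### B. Results for random regular graphs

Fix $K\ge3$, and give all agents of a random $K$-regular graph the threshold $\mu\in(0,1]$. The following statements hold w.h.p.

* If $\mu\le1/K$ or $\mu>1-1/K$, the only equilibria are $\vec0$ and $\vec1$, because the graph is connected.
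* If $1/K<\mu\le1-1/K$, there is a band by Theorem 2. This includes the cases $K=3,\ \mu=0.4$ and $K=4,\ \mu=0.35$ computed in [1].
* If $2/K<\mu\le1-2/K$, every equilibrium other than $\vec0$ and $\vec1$ is at linear distance from both. Indeed, each of its two classes induces a subgraph of minimum degree at least 3, which (S), without the error term, forbids for small sets.

### C. Unstable mean-field equilibria

Let $F$ be the distribution function of the thresholds. At large degree, the Bayes–Nash condition of [1, 21] reduces to the mean-field equation $\rho=F(\rho)$. We say that $(\rho_1,\rho_2)$ contains an *unstable crossing* if

$$0<\rho_1<\rho_2<1,\qquad F(\rho_1)<\rho_1,\qquad F(\rho_2-)>\rho_2.\tag{3}$$

Every solution $\rho^*\in(0,1)$ with $F'(\rho^*)>1$ lies in arbitrarily short intervals of this kind. The mean-field dynamics moves away from such a solution, but on the network there are stable equilibria next to it.

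**Theorem 3.** *Assume (3). There is $z_0$ such that the following holds for each fixed $z\ge z_0$. On a random $z$-regular graph, or an Erdős–Rényi graph of mean degree $z$, let the empirical distribution of the thresholds converge to $F$. Then w.h.p. there is a band in $(\rho_1,\rho_2)$.*

*Proof.* Condition (3) survives a slight shrinking of the interval. It is therefore enough to find a band arbitrarily close to $[\rho_1,\rho_2]$.

W.h.p. the adjacency matrix satisfies $\big|x^{\top}Ay-z|x||y|/N\big|\le C\sqrt z\,N$ for all $x,y\in\{0,1\}^N$, with $C$ absolute. For Erdős–Rényi graphs this follows from Bernstein's inequality and a union bound. For regular graphs it follows from Friedman's bound $2\sqrt{z-1}+o(1)$ on the nontrivial eigenvalues [22]. Consequently, uniformly in $x$,

$$\sum_i\big|h_i(x)-z(\rho(x)-\theta_i)\big|=O(\sqrt z\,N),\qquad V(x)=z\Big(\tfrac N2\rho(x)^2-\sum_i\theta_ix_i\Big)+O(\sqrt z\,N).\tag{4}$$

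Let $\phi(m)=\max_{|x|=m}V(x)$, and let $F^{-1}$ be the quantile function. Then

$$\frac{\phi(m)}{zN}=U(m/N)+O(z^{-1/2})+o(1),\qquad U(\rho)=\frac{\rho^2}2-\int_0^\rho F^{-1}(v)\,dv.\tag{5}$$

By (3), $U$ strictly decreases just after $\rho_1$ and strictly increases just before $\rho_2$. Its minimum on the interval is thus smaller than both end values.

Among paths from size $\lceil\rho_1N\rceil$ to size $\lfloor\rho_2N\rfloor$, choose one of highest level $\ell$. By taking a subpath we may assume that it stays between these sizes. Its level is at most the minimum of $\phi$ over them.

Prolong each end by swaps, which exchange a 1 and a 0, for as long as some swap raises $V$. The level falls by at most $o(N)$. At a resulting endpoint $a$ we have $h_j(a)\le h_i(a)+1$ whenever $a_i=1$ and $a_j=0$. Hence $\sum_ih_i(a)(x_i-a_i)\le N$ for all $x$ with $|x|=|a|$. By (4), this gives $V(a)\ge\phi(|a|)-O(\sqrt z\,N)$.

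For large $z$, both endpoints therefore have potential at least $\ell+N$. No path between them has level above $\ell$, so Proposition 4 applies. ∎

With Gaussian thresholds on a regular graph, the equilibria are the one-spin-flip stable states of the random field Ising model. Theorem 3 then gives, at large connectivity, the strip of positive complexity at the unstable branch predicted in [7, 8].

## V. The number of equilibria at large connectivity

**Theorem 4.** *Let the thresholds be i.i.d. and independent of the graph, with bounded density and finite variance, and assume (3). There are $z_0,c,C>0$, depending only on $F,\rho_1,\rho_2$, with the following property. On the Erdős–Rényi graph $G(N,z/N)$ with $z_0\le z\le N/\log^4N$, w.h.p.*

$$e^{cN/z}\le\#\{\text{equilibria with density in }(\rho_1,\rho_2)\}\le\#\{\text{equilibria}\}\le e^{CN/z}.$$

The idea is that only about $n=N/z$ agents are close to indifference. These agents form a sparse game, to which Section III applies at scale $n$.

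We do not clip the thresholds here. Estimates (4) and (5) remain valid, because $\sum_i|\theta_i||k_i-z|=O(\sqrt z\,N)$ w.h.p. by the Cauchy–Schwarz inequality.

### A. Margins and the upper bound

For $0<m<N$, let $x^m$ be the lexicographically first maximiser of $V$ among profiles of size $m$. Let $\lambda_m$ be the least value of $h_i(x^m)$ among agents playing 1. No swap improves $x^m$, so $h_j(x^m)\le\lambda_m+1$ for agents playing 0. Define the *margins* relative to $x^m$ by

$$\omega_i=1+|h_i(x^m)-\lambda_m|,\qquad \omega(T)=\sum_{i\in T}\omega_i,\qquad A_w=\{i:\omega_i\le w\}.$$

Margins are positive integers. Put $\zeta=\log^2N$ and $\eta=1/800$.

**Lemma 5.** *There are constants $C,\gamma\ge1$ and a power of two $M$ such that w.h.p. the following hold for all $m$, all sets $T$ and all integers $w\ge2$.*

*(a) $|A_w|\le Cwn$.*

*(b) For all signs $(\tau_i)_{i\in T}$, the sum $Q$ of $\tau_i\tau_j$ over the edges inside $T$ satisfies $Q\le\omega(T)/8+(\sum_T\tau_i)^2/(2n)+Cn$.*

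*(c) $E(T)\le C(1+|T|/n)\sqrt{|T|\,\omega(T)}+\zeta$.*

*(d) If $T\subset A_w$ and $|T|\le w^{-\gamma}n$, then $E(T)\le(1+\eta)|T|+\zeta$.*

*(e) The sum of $k_i(A_w)$ over those $i\in A_{8Mw}$ with $k_i(A_w)\ge Mw$ is at most $e^{-w}n+\zeta$.*

The proof is in Appendix A. From now on we assume these properties and (5), and argue deterministically.

Let $y$ differ from $x^m$ on $T$. Put $\tau_i=y_i-x_i^m$ and $b=|y|-m$. Then

$$V(y)-\phi(m)=\sum_T\tau_ih_i(x^m)+Q,\qquad \sum_T\tau_ih_i(y)=\sum_T\tau_ih_i(x^m)+2Q.\tag{6}$$

For $i\in T$ we have $\tau_i(h_i(x^m)-\lambda_m)\le3-\omega_i$. Also $3|T|\le\omega(T)/4+3|A_{12}|$. Using (a) and (b), and enlarging $C$, we get

$$\max\Big\{V(y)-\phi(m),\ \sum_T\tau_ih_i(y)\Big\}\le\lambda_mb+\frac{b^2}n+Cn-\frac{\omega(T)}2.\tag{7}$$

If $y$ is an equilibrium of size $m$, the sum on the left is nonnegative, so $\omega(T)\le2Cn$. By (a), the number of such sets $T$ is at most

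$$e^{2Cn}\prod_i(1+e^{-\omega_i})=e^{O(n)}.$$

Summing over $m$ proves the upper bound in Theorem 4.

### B. Reduction to a sparse game

Let $m^*$ minimise $\phi$ on $[\rho_1N,\rho_2N]$, and write $x^*=x^{m^*}$ and $\phi^*=\phi(m^*)$. By (5), for large $z_0$ the point $m^*$ is at distance $\Omega(N)=\Omega(zn)$ from the ends of this interval. Given a constant $R$, chosen below, we take $z_0$ so large that this distance exceeds $(R+2)n$.

For $|m-m^*|\le Rn$, inequality (7) with $y=x^{m\pm\lfloor n\rfloor}$ gives

$$|\lambda_m|\lfloor n\rfloor\le\phi(m)-\phi^*+(C+1)n .$$

In particular $\lambda_{m^*}=O(1)$. Then (7) at $m^*$ gives $\phi(m)-\phi^*=O_R(n)$. Hence $\lambda_m=O_R(1)$ throughout this range.

Join each $x^m$ in the range to $x^{m+1}$ by switching the agents on which they differ, alternately up and down. Call this set of agents $T_m$. Adding (7) at $m$ and at $m+1$ shows that the total margin of $T_m$ relative to $x^m$ is at most $4Cn+O_R(1)$. By (c), $E(T_m)=O(n)$. By (6), for large $N$ the resulting path $P_0$ has level at least $\phi^*-C_1n$, where **$C_1$ does not depend on $R$**. We now fix

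$$R=400(C_1+1)+3 .$$

From here on, margins are relative to $x^*$. Let $Y(y)$ be the set on which $y$ differs from $x^*$. Call $y$ *near* if its size is within $Rn$ of $m^*$ and $V(y)\ge\phi^*-(C_1+2)n$. We use two observations.

* If $y$ is near, then $\omega(Y(y))=O(n)$ by (7).
* If $i\in Y(y)$ and $\tau_ih_i(y)\ge-O(1)$, then $k_i(Y(y))\ge\omega_i-O(1)$. This holds because $\tau_ih_i(y)\le|\lambda_{m^*}|+3-\omega_i+k_i(Y(y))$.

The second observation applies when $i$ plays a best response at $y$. It also applies to every $i\in Y(x^m)$, since $\lambda_m=O(1)$.

Call a set $Y$ *supported* if $\omega(Y)\le Hn$ and $k_i(Y)\ge\omega_i-H$ for all $i\in Y$. Here $H$ is a constant larger than twice the constants in the two observations. Then $Y(x^m)\cup Y(x^{m+1})$ is supported.

**Lemma 6.** *There is a constant $w$ such that the following holds for large $N$, with $\delta=w^{-\gamma}$ and $\beta=\epsilon\delta/10$. Suppose that $Y(y)$ is contained in a supported set. Let $\bar y$ agree with $y$ on $A_w$ and with $x^*$ elsewhere. Then $d(y,\bar y)\le\beta n$ and $|V(y)-V(\bar y)|\le\beta n$.*

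The proof is in Appendix B.

Define the *restricted game* by freezing all agents outside $A_w$ at $x^*$. It has $O(n)$ players. It is a network potential game on the graph induced by $A_w$, with $B=1$ and $B_1=O(w)$. It satisfies (S) with the above $\delta$, by (d). It satisfies (U), by (e) applied to all $w'\ge w$. All these constants depend only on $F,\rho_1,\rho_2$.

### C. The lower bound

For integers $0\le r\le(R-1)n$, let $\ell(r)$ be the highest level of a path in the restricted game from size $m^*-r$ to size $m^*+r$. Every such path crosses size $m^*$. Applying Lemma 6 along $P_0$ gives a competitor, and so

$$\phi^*-(C_1+1)n\le\ell(r)\le\phi^* .$$

Choose $r$ maximising $\ell(r)+r/400$. By the choice of $R$, we have $r\ge n$. Let $P$ be an optimal path for this $r$, with all sizes in $[m^*-r,m^*+r]$.

This path is a pass. Otherwise $\ell(r-\lceil300\alpha n\rceil)\ge\ell(r)+\alpha n$ for some small $\alpha$, which contradicts the choice of $r$. Let $y$ be the equilibrium of the restricted game given by Lemma 2.

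We claim that, in the **full** game,

$$V(y')\le V(y)+2\epsilon\, d(y,y')+2\beta n\qquad\text{whenever } d(y,y')\le\delta n/2.\tag{8}$$

It suffices to consider a maximiser $y'$ of $V(\cdot)-2\epsilon\, d(y,\cdot)$ on this ball. Both $y$ and $y'$ are near. Each agent in $Y(y)$ belongs to $A_w$, so she plays a best response at $y$. Each agent in $Y(y')\setminus Y(y)$ plays a best response at $y'$, since otherwise resetting her would raise the objective.

Thus $Y(y)\cup Y(y')$ is supported. Apply Lemma 6 to $y'$, and then (1) to $\overline{y'}$, which is no farther from $y$ than $y'$ is. This proves (8).

One endpoint of $P$ is at distance at least $n$ from $y$. So $P$ contains a profile $x'$ with $d(x',y)=\lfloor\delta n/4\rfloor$, and $V(x')\ge V(y)-o(n)$. Apply Lemma 1 in the restricted game, with a constant $D$ such that $(1+B_2)u_D\le\beta$. We obtain disjoint moves of size at most $L$. Their total size $s$ lies in $[\delta n/5,\delta n/4]$, so $2\beta n\le\epsilon s$.

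For a subfamily $J$ of these moves, let $y^J$ be the resulting profile. By Lemma 1, the gains of $J$ and of its complement add up to at least $-2\epsilon s$. Hence $V(y^J)\ge V(y)-\epsilon s$ for at least half of all $J$.

Let all agents of the full game revise from such a profile $y^J$. After $u\le s$ revisions, (8) gives

$$-\epsilon s+u/2\le2\epsilon(s+u)+\epsilon s,$$

that is, $u\le s/12$. The process therefore stops at an exact equilibrium within distance $s/4$ of $y^J$. Its size is within $Rn$ of $m^*$, so its density lies in $(\rho_1,\rho_2)$.

Finally, fix any profile and choose $J$ uniformly at random. The numbers of disagreements between that profile and $y^J$ on the different moves are independent, and their sum has mean $s/2$. By Hoeffding's inequality, the profile is within distance $s/4$ of $y^J$ with probability at most $e^{-s/(8L)}$. We have therefore found at least $\frac12e^{s/(8L)}\ge e^{cn}$ distinct equilibria. This completes the proof of Theorem 4. ∎

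## VI. Conclusions

On a locally sparse network, a potential barrier of linear height produces exponentially many stable equilibria. This accounts for the bands found in [1] with uniform thresholds on random regular graphs. It also shows that a mean-field solution cannot be discarded merely because it is unstable. Near an unstable crossing, on random graphs of large fixed degree, the game of complete information has a band of equilibria that resist all small perturbations under best response.

We have not determined the entropy curve $s(\rho)$, the exact edges of the bands, or the constant in Theorem 4. In particular, we do not claim that the replica-symmetric values in [1, 8] are exact. The number of equilibria for uniform thresholds and growing degree is also outside the scope of our results.

## Appendix A: Proof of Lemma 5

The first step is a deferred-decision argument of the kind used in smoothed analysis [23].

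W.h.p. $\max_i|\theta_i|\le N$. Then $m$, $\lambda_m$, and all sizes, total margins and edge counts range over polynomially many values. We fix these values, define the margins using the fixed candidate for $\lambda_m$, and take a union bound at the end. It suffices that each failure have probability $e^{-\Omega(\zeta)}$.

**A counting bound.** Let $|T|=s\le N/2$, and prescribe the margins on $T$. Condition on the graph and on the thresholds outside $T$. For each pattern of actions on $T$, the first maximiser of size $m$ with that pattern does not depend on the thresholds in $T$. The profile $x^m$ is one of these at most $2^s$ candidates.

For each candidate, the prescribed margins leave at most two values for each $t_i$ with $i\in T$. Each value has probability $O(1/(1+k_i))$, because the density is bounded. The numbers of neighbours outside $T$ are independent binomial variables, independent of the induced graph $\mathcal G[T]$, and $\mathbb E[1/(1+k_i(T^c))]\le2/z$. Given $\mathcal G[T]$, the prescribed margins therefore have probability at most $(O(1)/z)^s$.

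There are at most $(ew)^s$ vectors of $s$ positive integers with sum at most $ws$. Consider sets $T$ with $|T|=s$ and $\omega(T)\le ws$, for which $\mathcal G[T]$ has a given property of probability at most $\pi$. Their expected number is at most

$$(C_0wn/s)^s\,\pi,\qquad C_0\ge1.\tag{A1}$$

**(a)** Take $\pi=1$ and $s=\lceil3C_0wn\rceil$. If this $s$ exceeds $N/2$, the claim is trivial for large $C$.

We now work on the event that (a) holds. A set with $s>N/2$ then has average margin $\Omega(z)$. Since $\binom Ns\le(eN/s)^s$, the bound (A1) extends to all $s$ after enlarging $C_0$. Write $u=s/n$. The probability that $E(T)\ge\nu$ is at most $(2su/\nu)^\nu$.

**(b)** Put $w=\omega(T)/s$ and $t=ws/8+Cn$. For fixed signs, $Q$ has mean at most $(\sum\tau_i)^2/(2n)$ and variance at most $su/2$. By Bernstein's inequality and (A1), the expected number of violations is at most

$$(2C_0w/u)^s\exp\big(-t^2/(su+t)\big).$$

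If $u\ge6C_0w$, this is at most $3^{-s}\le3^{-n}$. Otherwise $su\le48C_0t$. With $a=1/(48C_0+1)$, the logarithm of the bound is then at most

$$s\log\frac{aw}8+s\log\frac{16C_0}{au}-at\le\Big(\frac{16C_0}a-aC\Big)n\le-n$$

for large $C$.

**(c)** Again put $w=\omega(T)/s$. A violation has $\nu\ge C(1+u)s\sqrt w+\zeta$ edges. With $v=2u/(C(1+u)\sqrt w)$, the bound (A1) is at most

$$(C_0wv^2/u)^s\,v^{\nu-2s}\le(2/C)^{\nu/2}\le e^{-\zeta}$$

for large $C$.

**(d)** For $\nu\ge(1+\eta)s+\zeta$, the bound (A1) is at most $\big(2C_0w(2u)^\eta\big)^s(2u)^\zeta$. This is at most $e^{-\zeta}$ when $u\le w^{-\gamma}$ and $\gamma$ is large.

**(e)** Suppose that the bound fails, and let $S$ be the set of agents in the sum. By passing to a subset we may assume that $s=|S|\le n$ and that the bound still fails. The number $\nu$ of distinct edges joining $S$ to $A_w$ satisfies

$$2\nu\ge\max\{Mws,\ e^{-w}n+\zeta\}.$$

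Let $T$ be the set of their endpoints, and put $r=|T|$ and $v=r/(wn)$. Then $s\le r\le s+\nu$, $v\le C+1$, and $\omega(T)\le wr+16\nu$.

The probability that some $s$ vertices of $\mathcal G[T]$ meet $\nu$ of its edges is at most

$$2^r\big(3sr/(\nu n)\big)^\nu\le2^r(6v/M)^\nu .$$

Put $C'=\max(2C_0,C+1)$. For large $M$, the bound (A1) is at most

$$(2C_0/v)^re^{16\nu}(6v/M)^\nu\le(C'/v)^s(6C'e^{16}/M)^\nu\le(C'wn/s)^se^{-4\nu}.$$

Finally, again for large $M$,

$$s\log(C'wn/s)\le sMw/2+C'wn\,e^{-Mw/2}\le3\nu .$$

The expected number of violations is thus at most $e^{-\nu}\le e^{-\zeta/2}$. ∎

## Appendix B: Proof of Lemma 6

Let $Y$ be supported. For $j\ge1$ put

$$w_j=(4M)^j,\qquad Y_j=Y\setminus A_{w_j},\qquad E_j=\sum_{i\in Y_j}k_i(Y).$$

By (c), $E_j\le2E(Y)=O(n)$. Once $w_j\ge2H$, we also have $E_j\ge\omega(Y_j)/2$.

For $i\in Y_{j+1}$, choose the power of two $w\ge w_j$ with $4Mw<\omega_i\le8Mw$. Either $k_i(A_w)<\omega_i/4$, or $i$ is counted in (e). There are $O(\log N)$ relevant values of $w$, and $\zeta\log N=o(n)$. Hence

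$$\sum_{i\in Y_{j+1}}k_i(A_{w_j})\le\tfrac14\omega(Y_{j+1})+2e^{-w_j}n+o(n).$$

Since $|Y_j|\le\omega(Y_j)/w_j$, property (c) gives

$$\sum_{i\in Y_{j+1}}k_i(Y_j)\le2E(Y_j)\le2C(1+H)w_j^{-1/2}\omega(Y_j)+2\zeta .$$

Adding the two bounds, we obtain for $w_j\ge2H$

$$E_{j+1}\le8C(1+H)w_j^{-1/2}E_j+4e^{-w_j}n+o(n).$$

It follows that $E_j\le a_jn+o(n)$, where the constants $a_j$ do not depend on $Y$ and decay faster than every power of $w_j$.

Take $w=w_j$, and pass from $y$ to $\bar y$ one agent at a time. Resetting agent $i$ changes $V$ by at most $\omega_i+|\lambda_{m^*}|+k_i(Y)$. So both $d(y,\bar y)$ and $|V(y)-V(\bar y)|$ are $O(E_j)$. For a large fixed $j$, and then large $N$, they are at most $\epsilon w_j^{-\gamma}n/10$. ∎

## Appendix C: Large girth does not suffice

**Proposition 7.** *There are graphs of bounded degree and girth tending to infinity, with thresholds $2\le t_i\le k_i-1$, on which the coordination game has only $e^{o(N)}$ equilibria.*

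*Proof.* Put $\Delta=250000$. Take layers $\Lambda_1,\dots,\Lambda_q$ with $|\Lambda_j|=16^jm$. Join consecutive layers by independent random biregular graphs, with degree $16\Delta$ on the smaller side and $\Delta$ on the larger side. Set $t_i=\Delta/2$ for all agents.

Fix $q$ and $g$, and let $m\to\infty$. By [24], w.h.p. each bipartite graph has second singular value at most $\sqrt{16\Delta-1}+\sqrt{\Delta-1}+o(1)\le\Delta/100$. By the usual Poisson limit for short cycles in the configuration model, the union has girth greater than $g$ with probability bounded away from zero. Choose a graph with both properties. For $S\subset\Lambda_j$ and $T\subset\Lambda_{j+1}$, the number $E(S,T)$ of edges between them satisfies

$$\Big|E(S,T)-\Delta|S||T|/|\Lambda_j|\Big|\le\tfrac{\Delta}{100}\sqrt{|S||T|}.$$

Consider an equilibrium. Let $Y_j$ and $Z_j$ be the sets of agents in $\Lambda_j$ who play 1 and 0 respectively.

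Suppose that $|Y_{j+1}|\ge|\Lambda_{j+1}|/8$ for some $j$. Then

$$\tfrac\Delta2|Z_j|\ge E(Z_j,Y_{j+1})\ge2\Delta|Z_j|-\tfrac{\Delta}{25}\sqrt{|Z_j||\Lambda_j|},$$

so $|Z_j|\le|\Lambda_j|/8$. Every member of $Z_j$ or $Z_{j+1}$ has more than $\Delta/2$ neighbours in the other set. With $p=\max(|Z_j|,|Z_{j+1}|)$ we get

$$\Delta p/2\le E(Z_j,Z_{j+1})\le(\Delta/8+\Delta/100)\,p,$$

and hence $p=0$. A layer that plays 1 forces the adjacent layers to do so. The equilibrium is therefore $\vec1$.

Every other equilibrium has density below $1/8$ in each layer $j\ge2$. With $s=\sum_{j\ge3}|Y_j|$, we have

$$\tfrac\Delta2s\le2\sum_{j\ge2}E(Y_j,Y_{j+1})\le\tfrac\Delta4s+\tfrac\Delta{50}\big(s+|\Lambda_2|\big).$$

So at most $2|\Lambda_2|\le2\cdot16^{2-q}N$ agents play 1. Let $q$ and $g$ tend to infinity, choosing $m$ large enough at each stage. The number of such profiles is then $e^{o(N)}$. ∎
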